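# A Positivity Proof of the Convergence Rates of Average Consensus and Distributed Optimization over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su proved that a robust push-sum version of distributed dual averaging converges at rate $O(1/\sqrt T)$ over directed networks whose links drop packets without the senders' knowledge. Her proof, like later analyses of related methods, rests on the geometric ergodicity of products of stochastic matrices. We give a short, self-contained proof that does not use ergodicity.

We first recover the convergence rate of the underlying consensus algorithm. We then bound the disagreement in the optimization algorithm by a single induction, which shows that one vector stays nonnegative. The resulting theorem implies Su's, constants included, and halves the exponent in its network constant.

## 1 Introduction

In average consensus, the agents of a network seek the mean of their private inputs. In consensus-based optimization, they seek a minimizer of the mean of their private cost functions. A method for the first task gives one for the second, since the agents can average their subgradients as they compute them.

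On directed graphs, averaging can be done by Push-Sum [5]. Exchanging running sums makes it robust to packet loss, and the undelivered mass can be assigned to virtual agents on the links [3, 11]. Su [9] modified this algorithm and proved an explicit geometric rate. Gerencsér and Hendrickx [2] treated Push-Sum with uncorrected losses. They add a multiple of the weights to make the values nonnegative, and deduce that the range of the ratios contracts.

Dual averaging is due to Nesterov [8]. Duchi et al. [1] gave a distributed version, and Tsianos et al. [10] combined it with Push-Sum. The main theorem of [9] extends the $O(1/\sqrt T)$ rate to packet-dropping links. Its proof starts from a lower bound on the entries of matrix products and obtains geometric ergodicity from Hajnal's inequality [4]. It then sums the decaying effects of all past subgradients and divides by a lower bound on the weights. The analyses of subgradient-push in [6, 7] and of dual averaging with delays in [12] also use geometric ergodicity, summation and division. The last two steps each cost an exponentially large factor.

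In this paper, we replace those three steps by one induction (Lemma 2). We add a large multiple of the weights to the disagreement vector, so that the result has a large, constant total mass. If this vector is nonnegative, then $nB$ iterations later every coordinate has received a fixed share of that mass. The share outweighs the subgradients added in between, so the vector is nonnegative again. No contraction estimate is needed, and the exponential factor is paid only once.

The shift by the weights is the device of [2], used here as a barrier, as in a comparison principle. We have not seen it applied in this way to perturbed Push-Sum. The other two ingredients are standard: a Doeblin-type lower bound (Lemma 1), and Nesterov's estimate functions [8] combined with the comparison to a centralized iterate from [1] (Lemma 3). All three lemmas are proved in full, and no cited result is used.

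## 2 Network Model and Notation

We use the model of [9]. The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, work in synchronous iterations on a strongly connected directed graph $(\mathcal V,\mathcal E)$ without self-loops. Agent $i$ has out-degree $d_i^o$ in this graph. Every link delivers its packet in at least one of any $B$ consecutive iterations. Failures are otherwise arbitrary, and senders do not observe them.

We write $\|\cdot\|$ for the Euclidean norm, read inequalities between vectors entrywise, and set
$$
\beta=\min_{i}\frac1{(d_i^o+1)^2}\le\frac14,\qquad N=nB,\qquad \varepsilon=\beta^{N}.
$$

## 3 Robust Average Consensus

### 3.1 Convergent Robust Push-Sum

Agent $i$ stores a value $z_i\in\mathbb R^d$ and a running sum $\sigma_i$ of what it has sent per outgoing link. For each incoming link $(j,i)$, it also stores the last running sum $\rho_{ji}$ received on it. The following is Algorithm 3 of [9], written with in-place updates.

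> **Algorithm 1 (Convergent Robust Push-Sum [9]).** Initially $z_i=y_i$, the private input, and all running sums are zero. In each iteration $t\ge1$, agent $i$ performs three steps.
>
> 1. *Split.* Set $z_i\gets z_i/(d_i^o+1)$, and then $\sigma_i\gets\sigma_i+z_i$.
> 2. *Deliver.* Broadcast $\sigma_i$. For each $\sigma_j$ that arrives, set $z_i\gets z_i+\sigma_j-\rho_{ji}$, and then $\rho_{ji}\gets\sigma_j$.
> 3. *Split* again, as in step 1.
>
> A scalar weight $w_i$, initially $1$, undergoes the same steps. It has its own running sums, which travel in the same packets.

The suffix $[t]$ denotes a variable at the end of iteration $t$.

### 3.2 Augmented Graph

Following [9, 11], we let the link $(j,i)$ hold the undelivered value $z_{(j,i)}=\sigma_j-\rho_{ji}$, and likewise the undelivered weight $w_{(j,i)}$. We call agents and links *sites*. On the sites, the two kinds of step act as follows.

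- A *split* divides what agent $i$ holds into $d_i^o+1$ equal parts. One part stays, and one is added to each outgoing link.
- A *delivery* moves everything on each working link to the receiving agent.

### 3.3 Matrix Representation

Fix the pattern of failures. Both operations are linear, preserve nonnegativity, and preserve the sum over all sites. Hence iterations $s+1,\dots,t$ act by a column-stochastic matrix $P(s,t)$, with $P(t,t)=I$. We do not need formulas for its entries, only the following fact, proved in Appendix A. Part (b) is a slightly stronger form of Lemma 1 of [9], whose proof is omitted there.

**Lemma 1.** *Let $u\ge0$ be a vector indexed by the sites, and let $t>s\ge0$.*

*(a) The entries of $P(s,t)u$ at an agent $i$ and at its outgoing links are at least $\beta^{t-s}u_i$.*

*(b) Every entry of $P(s,s+N)u$ is at least $\varepsilon\sum_a u_a$.*

In particular, the weights $w[t]=P(0,t)w[0]$ satisfy
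$$
\sum_a w_a[t]=n\quad(t\ge0),\qquad w_a[t]\ge\beta^t\ \text{ at every site } a\quad(t\ge1).\tag{1}
$$

**Theorem 1.** *Let $\bar y=\frac1n\sum_k y_k$. In Algorithm 1, for every agent $i$ and every $t\ge0$,*
$$
\left\|\frac{z_i[t]}{w_i[t]}-\bar y\right\|\le(1-\varepsilon)^{\lfloor t/N\rfloor}\max_k\|y_k-\bar y\|.
$$

The proof is in Appendix B. With $\gamma=1-\beta^{N+1}$, Theorem 1 of [9] gives the bound
$$
\frac{\sum_k\|y_k\|}{n\beta^{N+1}}\,\gamma^{\lfloor t/(N+1)\rfloor},
$$
where we have restored the norms missing from its numerator. That bound follows from ours, because $1-\varepsilon\le\gamma$, $n\beta^{N+1}\le1$ and $\max_k\|y_k-\bar y\|\le\sum_k\|y_k\|$.

## 4 Robust Distributed Dual Averaging Method

Let $\mathcal X\subseteq\mathbb R^d$ be convex and compact. Agent $i$ has a convex, $L$-Lipschitz cost $h_i:\mathcal X\to\mathbb R$, and $x^*$ minimizes $h=\frac1n\sum_i h_i$ over $\mathcal X$. The proximal function $\psi\ge0$ is minimized at $0$ and is $1$-strongly convex:
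$$
\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac12\|x'-x\|^2 .
$$
Fix $A>0$. The stepsizes are $\alpha[0]=A$ and $\alpha[t]=A/\sqrt t$ for $t\ge1$.

> **Algorithm 2 (RPSDA [9]).** Initially $z_i=x_i=0$, $w_i=1$, and all running sums are zero. In each iteration $t\ge1$, agent $i$ does the following.
>
> 1. Perform the three steps of Algorithm 1.
> 2. Add a subgradient $g_i[t-1]\in\partial h_i(x_i[t-1])$ to $z_i$.
> 3. Set $\displaystyle x_i[t]=\operatorname*{argmin}_{x\in\mathcal X}\left\{\left\langle\frac{z_i[t]}{w_i[t]},x\right\rangle+\frac{\psi(x)}{\alpha[t-1]}\right\}$.

We make two conventions of [9] explicit. The starting point $0$ lies in $\mathcal X$, since a subgradient is taken there. Also, the chosen subgradients satisfy $\|g_i[t]\|\le L$.

The second convention is automatic in the interior of $\mathcal X$, but cannot be dropped on the boundary. For example, take $\mathcal X=[0,1]$, $h_i(x)=x$ and $\psi(x)=x^2/2$. Every negative number is then a subgradient at $0$, and a sufficiently negative one keeps the iterates at $1$ for any prescribed time.

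Let $\hat x_j[T]=\frac1T\sum_{t=1}^T x_j[t]$, and put
$$
K=\frac{2nN}{\varepsilon}=\frac{2n^2B}{\beta^{nB}}.
$$

**Theorem 2.** *Suppose $\psi(x^*)\le R^2$. In Algorithm 2, for every agent $j$ and every $T\ge1$,*
$$
h(\hat x_j[T])-h(x^*)\le\frac{R^2}{A\sqrt T}+\Big(\frac12+3K\Big)L^2A\,\frac{2\sqrt T+1}{T}.
$$

The proof is in Appendix C and does not use Theorem 1.

Theorem 2 of [9] is the same inequality for $T\ge N+1$, with $2+3C$ in place of $\frac12+3K$, where
$$
C=\frac1{\beta^{N+1}(1-q)q^N},\qquad q=\gamma^{1/(N+1)}.
$$
Since $\beta^{N+1}=1-q^{N+1}\ge(N+1)(1-q)q^N$, we have $C\ge(N+1)\beta^{-2N-2}$. Therefore
$$
K/C\le2n\beta^{N+2}\le 2n\,4^{-n-2}<1,
$$
and Su's theorem follows. We do not claim that $K$ is optimal.

## Appendix A: Proof of Lemma 1

(a) A delivery takes nothing from an agent, and a split leaves it at least the fraction $\sqrt\beta$ of what it held. There are $2(t-s)$ splits. The last one adds to each outgoing link as much as it leaves at the agent.

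(b) We first observe the following.

> If an agent, or one of its incoming links, holds at least $c$ at time $r$, then the agent and each of its outgoing links hold at least $\beta^Bc$ at time $r+B$.

If the agent holds the mass, this is (a). If a link holds it, the link keeps it until its next delivery, which occurs within $B$ iterations. At least one and at most $2B$ splits follow that delivery up to time $r+B$, so the argument for (a) applies.

By linearity, we may take $u$ to be a unit mass on some agent $i$ or on a link into $i$. Apply the observation $k$ times. At time $s+kB$, every agent at directed distance less than $k$ from $i$ holds at least $\beta^{kB}$, and so does each of its outgoing links. For $k=n$, this covers all sites. ∎

## Appendix B: Proof of Theorem 1

Fix a unit vector $v\in\mathbb R^d$. For $c\ge0$ and each site $a$, let
$$
u^c_a[t]=\langle v,\,z_a[t]-w_a[t]\bar y\rangle+c\,w_a[t].
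$$
The entries of $u^c[t]$ sum to $nc$, and $u^c[t]=P(s,t)u^c[s]$. Suppose $u^c[s]\ge0$. Then $u^c[t]\ge0$ for all $t\ge s$. Moreover, Lemma 1(b) and $w_a\le n$ give
$$
u_a^{(1-\varepsilon)c}[s+N]=u_a^c[s+N]-\varepsilon c\,w_a[s+N]\ge\varepsilon nc-\varepsilon cn=0 .
$$
For $c_0=\max_k\|y_k-\bar y\|$, we have $u^{c_0}[0]\ge0$. Hence $u^c[t]\ge0$ for $c=(1-\varepsilon)^{\lfloor t/N\rfloor}c_0$. At agent $i$, this says $\langle v,z_i[t]/w_i[t]-\bar y\rangle\ge-c$. Since $v$ was arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Set $g_a[t]=0$ on the links, and let $\bar g[t]=\frac1n\sum_i g_i[t]$. Splits and deliveries preserve sums, so
$$
\bar z[t]:=\frac1n\sum_{a\in\mathcal V\cup\mathcal E}z_a[t]=\sum_{r=0}^{t-1}\bar g[r].
$$
We first show that every agent tracks this sum.

**Lemma 2.** *For every agent $i$ and every $t\ge0$, we have $\big\|z_i[t]/w_i[t]-\bar z[t]\big\|\le KL$.*

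*Proof.* Fix a unit vector $v$, and for each site $a$ let
$$
u_a[t]=\langle v,\,z_a[t]-w_a[t]\bar z[t]\rangle+KL\,w_a[t].
$$
Since $v$ is arbitrary and $w_i[t]>0$, it suffices to prove $u[t]\ge0$. The entries of $u[t]$ sum to $nKL$, and
$$
u[t]=P(t-1,t)u[t-1]+f[t],\qquad f_a[t]=\langle v,\,g_a[t-1]-w_a[t]\bar g[t-1]\rangle .
$$
By (1), $\sum_a|f_a[t]|\le2nL$.

We use induction on $t$, starting from $u[0]=KL\,w[0]\ge0$. For $t\ge1$, let $s=\max(0,t-N)$, and write
$$
u[t]=P(s,t)u[s]+\sum_{r=s+1}^tP(r,t)f[r].
$$
Every entry of the first term is at least $\varepsilon KL$. If $t\le N$, this follows from (1), because the term equals $KL\,w[t]$. If $t>N$, it follows from Lemma 1(b), because $u[s]\ge0$.

There are at most $N$ other terms. Each has entries at least $-2nL$, since the entries of $P(r,t)$ lie in $[0,1]$. Thus $u_a[t]\ge\varepsilon KL-2nNL=0$. ∎

Next, put $\alpha[-1]=A$. For $t\ge0$ and $x\in\mathcal X$, define
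$$
\ell_t(x)=\frac1n\sum_{i=1}^n\Big(h_i(x_i[t])+\langle g_i[t],x-x_i[t]\rangle\Big),
\qquad
\Phi_t(x)=\sum_{r=0}^{t-1}\ell_r(x)+\frac{\psi(x)}{\alpha[t-1]}.
$$
Each $\ell_t$ is $L$-Lipschitz, and $\ell_t\le h$ by the subgradient inequality. All minima below are over $\mathcal X$.

**Lemma 3.** *For every agent $j$ and every $t\ge0$,*
$$
h(x_j[t])\le\min\Phi_{t+1}-\min\Phi_t+\big(\tfrac12+3K\big)L^2\alpha[t-1].
$$

*Proof.* Write $\alpha=\alpha[t-1]$ and $x_i=x_i[t]$, and let $p$ minimize $\Phi_t$. Strong convexity gives
$$
\Phi_t(x)\ge\Phi_t(p)+\frac{\|x-p\|^2}{2\alpha}\qquad(x\in\mathcal X).\tag{2}
$$
The point $x_i$ minimizes $\Phi_t+\langle e_i,\cdot\rangle$, where $e_i=z_i[t]/w_i[t]-\bar z[t]$. This includes $t=0$, where $x_i=e_i=0$. The analogue of (2) for that function is
$$
\Phi_t(p)+\langle e_i,p-x_i\rangle\ge\Phi_t(x_i)+\frac{\|x_i-p\|^2}{2\alpha}.
$$
Adding (2) at $x=x_i$ yields $\|x_i-p\|^2\le\alpha\langle e_i,p-x_i\rangle$. By Lemma 2, $\|x_i-p\|\le\alpha KL$ for all $i$. Consequently,
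$$
\ell_t(p)\ge h(x_j)-\frac Ln\sum_i\big(\|x_i-x_j\|+\|x_i-p\|\big)\ge h(x_j)-3KL^2\alpha.\tag{3}
$$
The stepsizes are nonincreasing and $\psi\ge0$, so $\Phi_{t+1}\ge\Phi_t+\ell_t$. By (2), for every $x\in\mathcal X$,
$$
\Phi_{t+1}(x)\ge\Phi_t(p)+\ell_t(p)+\frac{\|x-p\|^2}{2\alpha}-L\|x-p\|
\ge\Phi_t(p)+\ell_t(p)-\frac{L^2\alpha}2 .
$$
Minimize over $x$ and apply (3). ∎

**Proof of Theorem 2.** We have $\min\Phi_0\ge0$, and
$$
\min\Phi_{T+1}\le\Phi_{T+1}(x^*)\le(T+1)h(x^*)+\frac{R^2\sqrt T}{A}.
$$
Since $\sum_{r=1}^{T}r^{-1/2}\le2\sqrt T-1$, we also have $\sum_{t=0}^T\alpha[t-1]\le A(2\sqrt T+1)$. Summing Lemma 3 over $t=0,\dots,T$ therefore gives
$$
\sum_{t=0}^T\big(h(x_j[t])-h(x^*)\big)\le\frac{R^2\sqrt T}{A}+\big(\tfrac12+3K\big)L^2A\,(2\sqrt T+1).
$$
Drop the term $t=0$, which is nonnegative, and divide by $T$. Convexity gives $h(\hat x_j[T])\le\frac1T\sum_{t=1}^Th(x_j[t])$, and the theorem follows. ∎
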